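\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Instantaneous Feedback for Convection-Cooling:\\
A Cube-Root Lower Bound on the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the instantaneous feedback law of Hu, Liu and Wang for
convection-cooling can be improved by tuning its parameter $\tau$. Let $\kappa$ be the
diffusivity and $\gamma$ the control weight. On a smooth bounded domain with an infinite
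horizon, and for each nonconstant Lipschitz initial temperature, we prove that every
constant $\tau$ leads to a cost of order at least $(\gamma/\kappa)^{1/3}$, up to a
logarithm, as $\gamma\kappa^2\to0$. Open-loop controls achieve the order $\gamma^{1/2}$ up
to logarithms, so no tuning makes the feedback nearly optimal. The lower bound depends
explicitly on the initial temperature. In this form it is attained, up to a logarithm, by
a family of high-frequency chevron patterns in a periodic channel. For that family we
determine the best parameter and the smallest closed-loop cost to leading order, including
the constants.
\end{abstract}

\section{Introduction}

Stirring speeds up the relaxation of a temperature field to its mean, because it draws hot
and cold regions into thin layers on which diffusion acts quickly (cf.~\cite{CKRZ}).
Optimizing the flow over a whole time interval is expensive, and it is attractive to use
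instead a flow computed from the current temperature alone. We ask how much is lost in
this way for the feedback law proposed by Hu, Liu and Wang in \cite{HLW}.

Let $\Omega$ be a bounded connected domain in $\mathbb{R}^d$, $d=2,3$, with $C^\infty$
boundary $\Gamma$. We also allow $\Omega$ to be the periodic channel
$\Sigma=\mathbb{T}\times(-1,1)$, where $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$. The
temperature $T$ and the velocity $\bv$ satisfy
\begin{align}
&\partial_tT=\kappa\Delta T-\bv\cdot\nabla T,\qquad \nabla\cdot\bv=0
\quad\text{in }\Omega,\label{state}\\
&\partial_nT|_\Gamma=0,\qquad \bv|_\Gamma=0,\qquad T(0)=T_0.\label{bc}
\end{align}
The spatial mean $\langle T\rangle$ is conserved, so we always assume that
$\langle T_0\rangle=0$ and $T_0\neq0$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm
and inner product of $L^2(\Omega)$, and set
\[
V=\{\bv\in H^1_0(\Omega)\colon\nabla\cdot\bv=0\},\qquad U_{\rm ad}=L^2(0,t_f;V),
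\qquad 0<t_f\le\infty .
\]
A control $\bv\in U_{\rm ad}$ has the cost
\begin{equation}\label{cost}
J(\bv)=\frac12\int_0^{t_f}\|T\|^2\,dt+\frac\gamma2\int_0^{t_f}\|\nabla\bv\|^2\,dt .
\end{equation}
Instantaneous control (cf.~\cite{HV}) minimizes such a cost over a single time step of
length $\tau$. In \cite{HLW} this leads to the law
\begin{equation}\label{feedback}
-\gamma\Delta\bv+\nabla p=\tau\,\eta\nabla T,\qquad \bv\in V,\qquad
\eta=E_\tau^{-1}T,\qquad E_\tau=I-\kappa\tau\Delta,
\end{equation}
where $E_\tau$ carries the Neumann condition. The constant $\tau>0$ is then a free
parameter. We denote by $J_\tau$ the value of \eqref{cost} along the closed-loop system
\eqref{state}, \eqref{bc}, \eqref{feedback}.

The closest earlier work is \cite{HLW} itself. It establishes well-posedness, and
exponential decay in $H^1$ and $H^2$ for small $\tau/\gamma^2$, at rates that also hold
without control. In two of its three numerical examples a well chosen $\tau$ brings
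$J_\tau$ within a few percent of the computed optimum. Its authors leave open how close to
optimal the law is, how to choose $\tau$, and how the performance depends on $\kappa$,
$\tau$ and $\gamma$. Related laws for a non-diffusive scalar are studied by Hu, Rautenberg
and Zheng in \cite{HRZ}. Lin, Thiffeault and Doering in \cite{LTD} introduced steepest
descent of a mix-norm with the velocity normalized to a fixed energy or enstrophy.
Computations with that strategy show exponential mixing (cf.~\cite{LTD,MD}), and Guo
\emph{et al.} in \cite{GWSD} recently compared its rate with the optimal one in a shell
model. The law \eqref{feedback} is also a steepest descent, but with a fixed gain. The
known lower bounds for arbitrary flows with bounded gradients give only logarithmic mixing
and dissipation times (cf.~\cite{CDL,Seis13,Seis23}), and logarithmic times are attained on
the torus (cf.~\cite{ELM}). A stronger bound on $J_\tau$ therefore has to use the structure
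of \eqref{feedback}.

Our main result is such a bound. If $T_0$ is Lipschitz and $t_f=\infty$, then
\begin{equation}\label{intro}
\inf_{\tau>0}J_\tau\ \ge\ c\,\|T_0\|^2
\Big(\frac{\gamma}{\kappa\|\nabla T_0\|_{L^\infty}^2}\Big)^{1/3}
\end{equation}
up to the cube root of a logarithm, provided the last factor does not exceed the diffusion
time of $T_0$. Two effects compete. The feedback needs a time of order
$\gamma/(\kappa\tau^2)$ to deform the temperature appreciably, while an exact identity
forces it to pay a cost of order $\tau$. For fixed $T_0$ and $\gamma$, the best tuned
feedback consequently costs at least $\kappa^{-1/3+o(1)}$ times as much as the optimal
control when $\kappa\to0$.

We then show that \eqref{intro} is sharp up to a logarithm, as an inequality over all
Lipschitz data. This requires a solution of the closed-loop system that cools much faster
than diffusion. We prove that $T_0=\cos(k(x+|y|))$ in the channel $\Sigma$ produces one
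when $\mu=(\gamma\kappa^2k^4)^{-1}$ is large and $k\ge\mu^{3/2}$. In this regime the best
parameter is asymptotic to
\[
\tau_*=\Big(\frac{4\gamma\log\mu}{3\kappa k^2}\Big)^{1/3},
\qquad\text{and}\qquad \inf_{\tau>0}J_\tau\sim\frac38\|T_0\|^2\tau_* .
\]
These data vary with the parameters. We do not prove sharpness for a single fixed $T_0$.

Section \ref{sec:est} contains the cost identity and some estimates that are uniform in
the parameters. Section \ref{sec:low} proves the lower bound and compares it with open-loop
control. The example is analyzed in Section \ref{sec:ex}. The open-loop control used for
the comparison is assembled from known ideas in the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They
depend only on $\Omega$ unless we say otherwise.

\section{Cost Identity and A Priori Estimates}\label{sec:est}

Let $T_0\in W^{1,\infty}(\Omega)$, and abbreviate
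\[
\ell=\sqrt{\kappa\tau},\qquad g=\frac\tau\gamma,\qquad
\Lambda(\tau)=\log\Big(e+\frac1{\kappa\tau}\Big).
\]
The closed-loop system has a unique global solution \cite[Theorem 3.3]{HLW}. This also
holds in the channel. Indeed, the force in \eqref{feedback} equals $-\tau T\nabla\eta$ up
to a gradient, so $T\mapsto\bv$ is Lipschitz in $L^2$ on bounded subsets of $L^\infty$. Two
solutions of \eqref{state}--\eqref{bc} with given velocities satisfy
$\frac{d}{dt}\|T_1-T_2\|^2\le\kappa^{-1}\|T_0\|_{L^\infty}^2\|\bv_1-\bv_2\|^2$, and hence
the Picard iteration converges. Parabolic and Stokes regularity give
\[
T\in L^2_{\rm loc}([0,\infty);H^2)\cap H^1_{\rm loc}([0,\infty);L^2),\qquad
\bv\in C([0,\infty);W^{2,4})\subset C([0,\infty);C^1(\overline\Omega)).
\]
Moreover,
\begin{equation}\label{energy}
\|T(t)\|_{L^\infty}\le\|T_0\|_{L^\infty},\qquad
\|T(t)\|^2+2\kappa\int_0^t\|\nabla T\|^2\,ds=\|T_0\|^2 .
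\end{equation}

Our first lemma expresses the whole cost through the squared mix-norm
\[
m(t)=(T(t),\eta(t)),\qquad 0\le m(t)\le\|T(t)\|^2,
\]
with $m(\infty)=0$. The differential identity in its proof is a rearrangement of the one in
\cite[Remark 3.4]{HLW}.

\begin{lemma}\label{lem:id}
For all $\tau>0$,
\begin{equation}\label{identity}
J_\tau=\frac12\int_0^{t_f}m\,dt+\frac\tau4\big(m(0)-m(t_f)\big).
\end{equation}
If $\tau\le2t_f$, then
\begin{equation}\label{price}
J_\tau\ge\frac\tau4\,m(0)\ge\frac\tau4\,
\frac{\|T_0\|^4}{\|T_0\|^2+\kappa\tau\|\nabla T_0\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{feedback} with $\bv$ gives $\tau(\bv\cdot\nabla T,\eta)=\gamma\|\nabla\bv\|^2$.
Since $\kappa\tau\Delta\eta=\eta-T$, we also have $\kappa\tau(\Delta T,\eta)=m-\|T\|^2$. Thus
\[
\frac\tau2\frac{dm}{dt}=\tau(\partial_tT,\eta)=m-\|T\|^2-\gamma\|\nabla\bv\|^2\le0,
\]
and integration yields \eqref{identity}. As $m$ is nonincreasing,
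$\frac12\int_0^{t_f}m\,dt\ge\frac\tau4m(t_f)$ when $\tau\le2t_f$. This is the first
inequality in \eqref{price}. The second follows from
$\|T_0\|^2\le\|E_\tau^{-1/2}T_0\|\,\|E_\tau^{1/2}T_0\|$.
\end{proof}

Next we record two gradient bounds. The first is obtained by Bernstein's method.

\begin{lemma}\label{lem:grad}
Let $\bb\in C([0,t];C^1(\overline\Omega))$, and let $f$ solve
$\partial_tf+\bb\cdot\nabla f=\kappa\Delta f$, $\partial_nf|_\Gamma=0$, with $f(0)$
Lipschitz. Then
\begin{equation}\label{bernstein}
\|\nabla f(t)\|_{L^\infty}\le
C\exp\Big(C\kappa t+C\int_0^t\|\bb\|_{W^{1,\infty}}\,ds\Big)\|\nabla f(0)\|_{L^\infty}.
\end{equation}
Furthermore, for every Lipschitz function $f$,
\begin{equation}\label{resolvent}
\|E_\tau^{-1}f\|_{L^\infty}\le\|f\|_{L^\infty},\qquad
\|\nabla E_\tau^{-1}f\|_{L^\infty}\le
C\min\{\|\nabla f\|_{L^\infty},\ \ell^{-1}\|f\|_{L^\infty}\}.
\end{equation}
\end{lemma}

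\begin{proof}
The function $f(0)$ is a uniform limit of smooth functions with zero normal derivative and
with gradients bounded by $C\|\nabla f(0)\|_{L^\infty}$. By approximation we may assume
that $f(0)$ is of this kind and that $\bb$ is smooth. Tangential differentiation of the
Neumann condition gives $\partial_n|\nabla f|^2\le C_\Gamma|\nabla f|^2$ on $\Gamma$, where
$C_\Gamma$ depends on the curvature. Fix $\phi\in C^\infty(\overline\Omega)$ with
$\partial_n\phi=-C_\Gamma$. Then $G=e^\phi|\nabla f|^2$ satisfies $\partial_nG\le0$ and
\[
\partial_tG+(\bb+2\kappa\nabla\phi)\cdot\nabla G-\kappa\Delta G\le
\big(2|\nabla\bb|+\bb\cdot\nabla\phi+\kappa|\nabla\phi|^2-\kappa\Delta\phi\big)G .
\]
The maximum principle proves \eqref{bernstein}.

The Neumann heat semigroup is a contraction on $L^\infty$ and satisfies
$\|\nabla e^{s\Delta}f\|_{L^\infty}\le Cs^{-1/2}\|f\|_{L^\infty}$ for all $s>0$
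(cf.~\cite[Lemma 1.3]{Winkler}; in the channel use even reflection). It also satisfies
$\|\nabla e^{s\Delta}f\|_{L^\infty}\le C\|\nabla f\|_{L^\infty}$. For $s\le1$ this is
\eqref{bernstein}, and for $s\ge1$ it follows from the preceding bound applied to
$f-\langle f\rangle$. Now \eqref{resolvent} follows from
$E_\tau^{-1}=\int_0^\infty e^{-s}e^{s\ell^2\Delta}\,ds$.
\end{proof}

The force in \eqref{feedback} is close to a gradient when $\eta$ is close to $T$. To use
this cancellation we introduce the tensor
\begin{equation}\label{stress}
\sigma=g\ell^2\Big(\nabla\eta\otimes\nabla\eta-\frac12|\nabla\eta|^2I\Big),\qquad
\nabla\cdot\sigma=g\ell^2\Delta\eta\,\nabla\eta=g(\eta-T)\nabla\eta .
\end{equation}
It is the capillary stress of diffuse-interface models (cf.~\cite{AMW}) with the sign
reversed. Since $\eta\nabla T=\nabla(\eta T-\eta^2/2)+(\eta-T)\nabla\eta$, the feedback law
is equivalent to
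\begin{equation}\label{weak}
\bv\in V,\qquad(\nabla\bv,\nabla\varphi)=-(\sigma,\nabla\varphi)
\quad\text{for all }\varphi\in V .
\end{equation}

\begin{lemma}\label{lem:vel}
At every time, the feedback velocity satisfies
\begin{equation}\label{vel}
\|\bv\|_{W^{1,\infty}}\le Cg\Lambda(\tau)
\min\{\ell^2\|\nabla T\|_{L^\infty}^2,\ \|T\|_{L^\infty}^2\}.
\end{equation}
\end{lemma}

\begin{proof}
We first prove a logarithmic inequality of the type used in \cite{BKM}. For every $r>0$,
\begin{equation}\label{log}
\|\nabla\bv\|_{L^\infty}\le
C\log(e+1/r)\|\sigma\|_{L^\infty}+Cr\|\nabla\cdot\sigma\|_{L^\infty}.
\end{equation}
We use two standard facts on the Stokes system with no-slip condition
(cf.~\cite[Chapter IV]{Galdi}, \cite{GM}). First, the solution operator is bounded from
$L^4$ to $W^{2,4}$. Second, if the force vanishes in $\Omega\cap B(x_0,\rho)$, where
$x_0\in\Omega$ and $\rho\le\diam\Omega$, then the solution $\bu$ satisfies
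$|\nabla\bu(x_0)|\le C\rho^{-d/2}\|\nabla\bu\|$.

It suffices to prove \eqref{log} for small $r$. Fix $x_0\in\Omega$ and take a partition of
unity $\{\chi_j\}_{j\ge0}$ on $\Omega$ with at most $C\log(e+1/r)$ members. Here $\chi_0$
is supported in $B(x_0,2r)$ with $|\nabla\chi_0|\le C/r$, and $\chi_j$, $j\ge1$, is
supported where $2^{j-1}r\le\dist(x,x_0)\le2^{j+1}r$. Let $\bv_j$ solve \eqref{weak} with
$\chi_j\sigma$ in place of $\sigma$. Then
$\|\nabla\bv_j\|\le\|\chi_j\sigma\|\le C(2^jr)^{d/2}\|\sigma\|_{L^\infty}$. For $j\ge1$ the
second fact gives $|\nabla\bv_j(x_0)|\le C\|\sigma\|_{L^\infty}$. For $j=0$, Morrey's
inequality and the first fact give
\[
|\nabla\bv_0(x_0)|\le Cr^{-d/2}\|\nabla\bv_0\|+Cr^{1-d/4}\|\nabla\cdot(\chi_0\sigma)\|_{L^4}
\le C\|\sigma\|_{L^\infty}+Cr\|\nabla\cdot\sigma\|_{L^\infty}.
\]
Summation over $j$ proves \eqref{log}.

Because $\langle T\rangle=0$, we have $\|T\|_{L^\infty}\le C\|\nabla T\|_{L^\infty}$.
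Therefore \eqref{resolvent} and \eqref{stress} imply
\[
\|\sigma\|_{L^\infty}+\ell^2\|\nabla\cdot\sigma\|_{L^\infty}\le Cg\ell^2\|\nabla T\|_{L^\infty}^2,
\qquad
\|\sigma\|_{L^\infty}+\ell\|\nabla\cdot\sigma\|_{L^\infty}\le Cg\|T\|_{L^\infty}^2 .
\]
Taking $r=\ell^2$ and $r=\ell$ in \eqref{log}, and using $\bv|_\Gamma=0$, we obtain
\eqref{vel}.
\end{proof}

\section{Lower Bound for the Closed-Loop Cost}\label{sec:low}

\subsection{The Cube-Root Bound}

Put $L=\|\nabla T_0\|_{L^\infty}$ and define
\[
t_D=\frac{\|T_0\|^2}{\kappa L^2},\qquad
\tau_0=\Big(\frac{\gamma}{\kappa L^2}\Big)^{1/3}.
\]
We call $t_D$ the diffusion time of $T_0$. By the Poincar\'e inequality, $t_D\le C/\kappa$.

\begin{thm}\label{thm:low}
There is $c>0$, depending only on $\Omega$, such that the following holds for all
$\kappa,\gamma,\tau>0$ and all nonzero $T_0\in W^{1,\infty}(\Omega)$ with
$\langle T_0\rangle=0$. The closed-loop solution satisfies
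\begin{equation}\label{wait}
\|T(t)\|^2\ge\frac12\|T_0\|^2\qquad\text{for}\quad
0\le t\le c\min\Big\{t_D,\ \frac{\tau_0^3}{\tau^2\Lambda(\tau)}\Big\}.
\end{equation}
Moreover, if $0<t_f\le\infty$ and $\tau\le2t_f$, then
\begin{equation}\label{main}
J_\tau\ge c\,\|T_0\|^2\min\Big\{t_f,\ t_D,\ \frac{\tau_0}{\Lambda(\tau_0)^{1/3}}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Define $t_1>0$ by $\kappa t_1+\int_0^{t_1}\|\bv\|_{W^{1,\infty}}\,dt=1$. By
\eqref{bernstein}, $\|\nabla T\|_{L^\infty}\le CL$ on $[0,t_1]$. Since
$g\ell^2L^2=\tau^2/\tau_0^3$, Lemma \ref{lem:vel} gives
\[
1\le Ct_1\Big(\frac1{t_D}+\frac{\tau^2\Lambda(\tau)}{\tau_0^3}\Big).
\]
For $t\le t_1$ the identity \eqref{energy} gives
$\|T(t)\|^2\ge\|T_0\|^2-C\kappa L^2t=\|T_0\|^2(1-Ct/t_D)$. These two estimates prove
\eqref{wait}.

Let $\tau_1=\tau_0\Lambda(\tau_0)^{-1/3}$. If $\tau\ge\tau_1$, then \eqref{price} yields
\[
J_\tau\ge\frac{\tau\|T_0\|^2}{4(1+|\Omega|\tau/t_D)}\ge c\|T_0\|^2\min\{\tau_1,t_D\}.
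\]
Suppose instead that $\tau\le\tau_1$. The function $\tau\Lambda(\tau)$ is increasing, and
$\Lambda(\tau_1)\le\Lambda(\tau_0)+\frac13\log\Lambda(\tau_0)\le2\Lambda(\tau_0)$. Hence
\[
\frac{\tau_0^3}{\tau^2\Lambda(\tau)}\ge\frac{\tau_0^3}{2\tau_1^2\Lambda(\tau_0)}
=\frac{\tau_1}2 .
\]
By \eqref{wait}, the first term of \eqref{cost} is then at least
$c\|T_0\|^2\min\{t_f,t_D,\tau_1\}$. This proves \eqref{main}.
\end{proof}

\begin{remark}
The condition $\tau\le2t_f$ is void for $t_f=\infty$. For finite $t_f$ it includes every
step size $t_f/(n+1)$ from which \eqref{feedback} is derived in \cite{HLW}. Note also that
if $T_0$, $\tau$ and $\gamma$ are fixed and $\kappa\to0$, then by \eqref{wait} it takes a
time of order at least $1/(\kappa|\log\kappa|)$ to halve the variance. Without retuning,
the feedback shortens this time by at most a logarithmic factor compared with diffusion
alone.
\end{remark}

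\subsection{Comparison with Open-Loop Control}

To measure the loss we need an upper bound on the optimal cost. The following one is proved
in the Appendix. We have not tried to optimize the power of the logarithm.

\begin{prop}\label{prop:open}
For all $\kappa,\gamma>0$, $0<t_f\le\infty$ and nonzero $T_0\in L^2(\Omega)$ with
$\langle T_0\rangle=0$,
\[
\inf_{U_{\rm ad}}J\le C\sqrt\gamma\,\|T_0\|\log^5\Big(e+\frac{\|T_0\|}{\kappa\sqrt\gamma}\Big).
\]
\end{prop}

\begin{corollary}\label{cor}
Fix $T_0$ as in Theorem \ref{thm:low}. There is $c=c(\Omega,T_0)>0$ such that, whenever
$\gamma\kappa^2\le1/2$, $(\gamma/\kappa)^{1/3}\le t_f\le\infty$ and $0<\tau\le2t_f$,
\[
J_\tau\ge\frac{c\,(\gamma/\kappa)^{1/3}}{|\log(\gamma\kappa^2)|^{1/3}}
\qquad\text{and}\qquad
\frac{J_\tau}{\inf_{U_{\rm ad}}J}\ge
\frac{c\,(\gamma\kappa^2)^{-1/6}}{|\log(\gamma\kappa^2)|^{16/3}} .
\]
\end{corollary}

\begin{proof}
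Here constants may depend on $T_0$. We have $\kappa\tau_0=(\gamma\kappa^2/L^2)^{1/3}$, so
$\Lambda(\tau_0)\le C|\log(\gamma\kappa^2)|$ and $\tau_0\le C\min\{t_f,t_D\}$. The first
bound follows from \eqref{main}. Dividing it by the bound of Proposition \ref{prop:open}
gives the second.
\end{proof}

The ratio thus diverges algebraically in two limits: small diffusivity on an infinite
horizon, and cheap control, $\gamma\to0$, with $\kappa$ and $t_f$ fixed.

\section{An Example Attaining the Cube Root}\label{sec:ex}

In this section $\Omega=\Sigma$ with coordinates $(x,y)$, $t_f=\infty$, and
\begin{equation}\label{chevron}
T_0(x,y)=\cos\big(k(x+|y|)\big),\qquad k\in\mathbb{N},\quad k\ge2 .
\end{equation}
Then $\|T_0\|^2=2\pi$, $\|\nabla T_0\|^2=2k^2\|T_0\|^2$ and $L=\sqrt2\,k$. We use the
parameters
\[
t_k=\frac1{\kappa k^2},\qquad \mu=\frac{t_k^2}{\gamma},\qquad
\delta=\frac\tau{t_k}=\ell^2k^2 .
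\]

The idea is that tilted stripes generate a shear which tilts them further, until diffusion
removes them. Plane waves in a linear flow are classical (cf.~\cite{CC}), and the sign of
the response recalls the negative eddy viscosity of \cite{Kraichnan}. The difficulty is
that this description fails near the fold $y=0$ and near the walls. A global energy
estimate multiplies the errors made there by a factor that is exponential in a power of
$\mu$. We show instead that the periodicity in $x$ makes these errors spread slowly in $y$,
using weights as in Saint-Venant estimates (cf.~\cite{HW}). No description of the solution
near the fold or the walls is needed.

\subsection{Reduction to a Sheared Wave}

A bar will denote the mean in $x$. By uniqueness, the closed-loop solution keeps the
symmetries
\[
T(x+\pi/k,y)=-T(x,y),\qquad T(x,-y)=T(x,y),
\]
and so does $\eta$. Consequently $\bv=(v_1,v_2)$ has period $\pi/k$ in $x$, and $v_1$ is
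even in $y$. If $f$ has period $2\pi/k$ in $x$ and $\bar f=0$, then
\begin{equation}\label{poinc}
k\|wf\|\le\|w\,\partial_xf\|\qquad\text{for every bounded weight }w=w(y).
\end{equation}
With $w=1$, this and \eqref{energy} give
\begin{equation}\label{tail}
m(t)\le\|T(t)\|^2\le2\pi e^{-2t/t_k}.
\end{equation}
Incompressibility and the no-slip condition imply $\bar v_2=0$. We may therefore write
\[
\bv=(U(y,t),0)+\nabla^\perp\psi,\qquad U=\bar v_1,\qquad
\psi\in H^2_0(\Sigma),\quad\bar\psi=0,
\]
where $\nabla^\perp=(-\partial_y,\partial_x)$ and $\psi$ has period $\pi/k$. Testing
\eqref{weak} with shear flows shows that $\partial_yU+\bar\sigma_{12}$ is independent of
$y$. Both terms are odd in $y$, and hence
\begin{equation}\label{mean}
\partial_yU=-\bar\sigma_{12}.
\end{equation}

Let the amplitude $a(t)$ and the vertical wave number $\xi(t)$ solve
\begin{equation}\label{ode}
\dot a=-\kappa(k^2+\xi^2)a,\qquad
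\dot\xi=\frac{g\ell^2k^2a^2\xi}{2(1+z)^2},\qquad z=\ell^2(k^2+\xi^2),
\end{equation}
with $a(0)=1$ and $\xi(0)=k$. Then $0<a\le e^{-t/t_k}$, and so $\xi$ increases to a finite
limit. Since $\kappa k\xi a\le-\dot a$, we also have
\begin{equation}\label{int}
\int_0^\infty a\xi\,dt\le\frac1{\kappa k}.
\end{equation}

\begin{lemma}\label{lem:wave}
Let $\mu\ge1$ and $0<\tau\le t_k$. Then for all $t\ge0$,
\begin{equation}\label{approx}
\Big|m(t)-\frac{2\pi a(t)^2}{1+z(t)}\Big|\le
C\,\frac{\mu\log k}{k}\Big(1+\frac t{t_k}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the comparison wave.} Fix $y_0\in(0,1)$ and define, on all of $\Sigma$,
\begin{align*}
S&=a(t)\cos\Big(kx+\xi(t)(y-y_0)+ky_0-k\int_0^tU(y_0,s)\,ds\Big),\\
\bv^S&=\Big(U(y_0,t)-\frac{\dot\xi(t)}k(y-y_0),\ 0\Big),\qquad\eta^S=\frac S{1+z}.
\end{align*}
Direct differentiation gives $\partial_tS+\bv^S\cdot\nabla S=\kappa\Delta S$ and
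$\eta^S-\ell^2\Delta\eta^S=S$. Also $S(0)=T_0$ for $y\ge0$. Let $\sigma^S$ be the tensor
\eqref{stress} built from $\eta^S$. Its divergence $-gz\,\eta^S\nabla\eta^S$ is a gradient,
and \eqref{ode} gives $\overline{\sigma^S_{12}}=\dot\xi/k$. Set
\[
\theta=T-S,\qquad h=\eta-\eta^S,\qquad R=\sigma-\sigma^S .
\]
The inequality \eqref{poinc} applies to $\theta$, $h$, $\psi$ and $\nabla\psi$. We have
$|\theta|,|h|\le2$ in $\Sigma$, and on the walls
\begin{equation}\label{walls}
|\partial_n\theta|\le a\xi,\qquad\ell^2|\partial_nh|\le\frac{\ell^2\xi}{1+z}\le1 .
\end{equation}
Finally, put
\[
\nu=\frac k{10},\quad w(y)=\frac1{\cosh(\nu(y-y_0))},\quad
\rho=\min\{y_0,1-y_0\},\quad\varepsilon=e^{-\nu\rho},\quad
Y=\|w\theta\|^2+\varepsilon^2 .
\]
The weight satisfies $|w'|\le\nu w$, $|w''|\le\nu^2w$ and
$e^{-\nu|y-y_0|}\le w\le2e^{-\nu|y-y_0|}$. In particular, $w\le2\varepsilon$ on $\Gamma$ and
on $\{y\le0\}$, so that $Y(0)\le C\varepsilon^2$.

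\emph{Step 2: the stress.} Multiply $h-\ell^2\Delta h=\theta$ by $w^2h$ and integrate. By
\eqref{walls},
\[
\|wh\|^2+\ell^2\|w\nabla h\|^2\le
\|wh\|\,\|w\theta\|+2\nu\ell^2\|wh\|\,\|w\nabla h\|+C\varepsilon^2 .
\]
Since $2\nu\|wh\|\le\frac15\|w\nabla h\|$ by \eqref{poinc}, we obtain
\begin{equation}\label{h}
\|wh\|^2+\ell^2\|w\nabla h\|^2\le CY .
\end{equation}
Furthermore $\ell|\nabla\eta|\le C$ by \eqref{resolvent}, and $\ell|\nabla\eta^S|\le1$.
Thus $|R|\le Cg\ell|\nabla h|$ and
\begin{equation}\label{R}
\|wR\|\le CgY^{1/2}.
\end{equation}

\emph{Step 3: the velocity.} Take $\varphi=\nabla^\perp(w^2\psi)\in V$ in \eqref{weak}. The
shear $U$ does not contribute because $\bar\varphi=0$, and $(\sigma^S,\nabla\varphi)=0$
because $\nabla\cdot\sigma^S$ is a gradient. Hence
\[
(\nabla^2\psi,\nabla^2(w^2\psi))\le\|wR\|\,\|w^{-1}\nabla^2(w^2\psi)\|.
\]
By the product rule and \eqref{poinc},
\[
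\|w^{-1}\nabla^2(w^2\psi)-w\nabla^2\psi\|\le4\nu\|w\nabla\psi\|+4\nu^2\|w\psi\|
\le\frac12\|w\nabla^2\psi\|.
\]
Together these give $k\|w\nabla\psi\|\le\|w\nabla^2\psi\|\le3\|wR\|$.

The difference of the shears, $W=U-v_1^S$, vanishes at $y_0$, and
$\partial_yW=-\bar R_{12}$ by \eqref{mean}. Therefore
\[
e^{-\nu|y-y_0|}|W(y)|\le
\Big|\int_{y_0}^ye^{-\nu|y-y'|}\,w(y')|\bar R_{12}(y')|\,dy'\Big| .
\]
Young's convolution inequality on each side of $y_0$ gives $\|wW\|\le2\nu^{-1}\|wR\|$. In
view of \eqref{R}, we conclude that
\begin{equation}\label{dv}
\|w(\bv-\bv^S)\|\le\frac{Cg}kY^{1/2}.
\end{equation}

We also need a pointwise bound on $v_2$. Since $\tau\Lambda(\tau)$ is increasing and
$\tau\le t_k$, we have $g\Lambda(\tau)\le\gamma^{-1}t_k\log(e+k^2)$. The function $v_2$ has
period $\pi/k$ and zero mean in $x$, so Lemma \ref{lem:vel} yields
\begin{equation}\label{v2}
\nu\|v_2\|_{L^\infty}\le C\|\nabla\bv\|_{L^\infty}\le Cg\Lambda(\tau)
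\le\frac{C\mu\log k}{t_k}.
\end{equation}

\emph{Step 4: the temperature.} The difference $\theta$ solves
\[
\partial_t\theta+\bv\cdot\nabla\theta-\kappa\Delta\theta=-(\bv-\bv^S)\cdot\nabla S .
\]
Multiply by $w^2\theta$ and integrate. Using \eqref{walls} and $|\nabla S|\le2a\xi$, we get
\begin{align*}
\frac12\frac{dY}{dt}+\kappa\|w\nabla\theta\|^2\le{}&
\nu\|v_2\|_{L^\infty}\|w\theta\|^2+2\kappa\nu\|w\theta\|\,\|w\nabla\theta\|\\
&+C\kappa a\xi\varepsilon^2+2a\xi\|w(\bv-\bv^S)\|\,\|w\theta\|.
\end{align*}
The second term on the right is absorbed by \eqref{poinc}. With \eqref{dv} and \eqref{v2}
this becomes
\[
\frac{dY}{dt}\le C\Big(\frac{\mu\log k}{t_k}+\kappa a\xi+\frac{ga\xi}k\Big)Y .
\]
By \eqref{int}, the last two terms in parentheses have total integral at most
$1/k+gt_k\le2\mu$. Gr\"onwall's inequality therefore gives
\[
Y(t)\le C\exp\Big(-\frac{k\rho}5+C\mu\log k\,\Big(1+\frac t{t_k}\Big)\Big).
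\]
Consequently there is an absolute constant $C_1\ge2$ such that
\begin{equation}\label{small}
Y(t)\le Ck^{-3}\qquad\text{whenever}\quad
\rho\ge\rho_t:=C_1\frac{\mu\log k}k\Big(1+\frac t{t_k}\Big).
\end{equation}

\emph{Step 5: summation.} If $\rho_t\ge1/4$, then \eqref{approx} is trivial, since both
terms on its left lie in $[0,2\pi]$. Otherwise we cover $(0,1)$, except for a set of length
at most $C\rho_t$, by at most $k$ disjoint intervals $I\subset[\rho_t,1-\rho_t]$ of length
$1/k$. For each $I$ we apply Steps 1--4 with $y_0$ its midpoint. Then $w\ge1/2$ on $I$, and
$|T\eta-S\eta^S|\le|\theta|+|h|$. The integral of $S\eta^S$ in $x$ equals $\pi a^2/(1+z)$,
whatever the value of $y_0$. Thus \eqref{h}, \eqref{small} and the Cauchy--Schwarz
inequality give
\[
\Big|\int_{\mathbb{T}\times I}T\eta\,dx\,dy-\frac{\pi a^2}{1+z}|I|\Big|\le Ck^{-2}.
\]
We sum over $I$, use $|T\eta|\le1$ on the uncovered set, and recall that $T\eta$ is even in
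$y$. The left side of \eqref{approx} is then at most $C/k+C\rho_t$, which proves the lemma.
\end{proof}

\subsection{Closed-Loop Cost and Optimal Parameter}

For $0<\delta\le1$, define $N=N(\delta)>1$ by
\begin{equation}\label{N}
\int_1^N(1+s)(1+\delta+\delta s)^2\,\frac{ds}s=\frac{\mu\delta^2}2,
\end{equation}
and let
\begin{equation}\label{F}
F(\delta)=\frac\delta{4(1+2\delta)}+\frac{(1+\delta)\log N+\delta(N-1)}{2\mu\delta^2}.
\end{equation}

\begin{thm}\label{thm:ex}
Let $\Omega=\Sigma$, $t_f=\infty$, and let $T_0$ be given by \eqref{chevron}. If $\mu\ge1$
and $0<\tau\le t_k$, then
\begin{equation}\label{curve}
\Big|\frac{J_\tau}{\|T_0\|^2t_k}-F\Big(\frac\tau{t_k}\Big)\Big|\le\frac{C\mu\log^3k}k .
\end{equation}
Set $\tau_*=(\frac43\gamma t_k\log\mu)^{1/3}$. As $\mu\to\infty$, uniformly in
$k\ge\mu^{3/2}$ and locally uniformly in $\lambda\in(0,\infty)$,
\begin{equation}\label{profile}
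J_{\lambda\tau_*}=\Big(\frac\lambda4+\frac1{8\lambda^2}+o(1)\Big)\|T_0\|^2\tau_* .
\end{equation}
In the same limit,
\begin{equation}\label{best}
\inf_{\tau>0}J_\tau=\Big(\frac38+o(1)\Big)\|T_0\|^2\tau_*,
\end{equation}
and a choice of $\tau$ attains this asymptotic value if and only if $\tau/\tau_*\to1$.
\end{thm}

\begin{proof}
We first integrate \eqref{ode}. Let $s=\xi^2/k^2$, so that $z=\delta(1+s)$. Since
$g\ell^2k^2=\mu\delta^2/t_k$,
\[
\frac{ds}{dt}=\frac{\mu\delta^2}{t_k}\,\frac{a^2s}{(1+z)^2},\qquad
\frac{d(a^2)}{ds}=-\frac{2(1+s)(1+z)^2}{\mu\delta^2s}.
\]
As $a^2$ decreases from $1$ to $0$, the variable $s$ increases from $1$ to the number $N$
of \eqref{N}. Hence
\[
\int_0^\infty\frac{a^2}{1+z}\,dt=\frac{t_k}{\mu\delta^2}\int_1^N(1+\delta+\delta s)\frac{ds}s,
\qquad\text{so}\qquad
\frac\tau4\,\frac{a(0)^2}{1+z(0)}+\frac12\int_0^\infty\frac{a^2}{1+z}\,dt=t_kF(\delta).
\]
We compare the last expression with \eqref{identity}, using Lemma \ref{lem:wave} for
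$0\le t\le t_k\log k$. By \eqref{tail} and $a^2\le e^{-2t/t_k}$, later times contribute at
most $Ct_kk^{-2}$. This proves \eqref{curve}.

Now let $\mu\to\infty$ with $k\ge\mu^{3/2}$, and put
$\delta_*=\tau_*/t_k=(4\log\mu/(3\mu))^{1/3}$. The right side of \eqref{curve} is
$O(\mu^{-1/2}\log^3\mu)=o(\delta_*)$. For $s\ge1$ and $\delta\le1$ we have
\[
\delta^2s^2\le\frac{(1+s)(1+\delta+\delta s)^2}s\le2(2+\delta s)^2 .
\]
Inserting these bounds in \eqref{N} gives
\[
(\delta N)^3-\delta^3\le\frac32\mu\delta^3\le2(2+\delta N)^3 .
\]
If $\delta=\lambda\delta_*$ with $\lambda$ in a compact subset of $(0,\infty)$, then
$\delta N$ is therefore comparable to $(\log\mu)^{1/3}$. It follows that
$\log N=(\frac13+o(1))\log\mu$ and $\delta N=o(\log N)$. Since
$\log\mu=\frac34\mu\delta_*^3$,
\begin{equation}\label{logN}
\frac{\log N}{2\mu\delta^2}=\Big(\frac1{8\lambda^2}+o(1)\Big)\delta_* .
\end{equation}
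Together with \eqref{F} and \eqref{curve}, this proves \eqref{profile}.

The function $\lambda/4+1/(8\lambda^2)$ has its unique minimum $3/8$ at $\lambda=1$. To
finish, it suffices to show that $J_\tau\ge(\frac12-o(1))\|T_0\|^2\tau_*$ uniformly for
$\tau\notin[\tau_*/2,2\tau_*]$. For $\tau\ge2\tau_*$ this follows from \eqref{price}, which
reads $J_\tau\ge\|T_0\|^2t_k\delta/(4+8\delta)$ for every $\delta>0$.

For $\tau\le\tau_*/2$ we claim that $\mu\delta^2/(2\log N)$ is nondecreasing in $\delta$.
Let $\delta<\delta'$. The required inequality is clear if $N(\delta)>N(\delta')$. Otherwise
we observe that, by \eqref{N}, the quotient is the mean of $(1+s)(1+\delta+\delta s)^2$
over $[1,N]$ with respect to $ds/s$. This mean increases with both $N$ and $\delta$, which
proves the claim. Applying \eqref{logN} with $\lambda=1/2$, we find
\[
F(\delta)\ge\frac{\log N(\delta)}{2\mu\delta^2}\ge\Big(\frac12-o(1)\Big)\delta_*
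\qquad\text{for all }\delta\le\delta_*/2 .
\]
By \eqref{curve}, this is the remaining bound.
\end{proof}

\begin{remark}\label{rem:sharp}
Take $k=\lceil\mu^{3/2}\rceil$. For any $\gamma>0$ and any large $\mu$, this determines
$\kappa$. For the datum \eqref{chevron} we have $t_D=\pi t_k$ and
$\tau_0=t_k(2\mu)^{-1/3}$, while $\Lambda(\tau_0)=\log(e+k^2(2\mu)^{1/3})$ is comparable to
$\log\mu$. The general bound \eqref{main} and the actual value \eqref{best} are therefore
of the orders
\[
\|T_0\|^2\tau_0\,\Lambda(\tau_0)^{-1/3}\qquad\text{and}\qquad
\|T_0\|^2\tau_0\,\Lambda(\tau_0)^{1/3},
\]
respectively. In particular, $\tau_0$ cannot be replaced in \eqref{main} by
$\tau_0(t_D/\tau_0)^\epsilon$ for any $\epsilon>0$. Without control, the cost is
\[
J(0)=\frac1{4\kappa}\big(T_0,(-\Delta)^{-1}T_0\big)\ge
\frac{\|T_0\|^4}{4\kappa\|\nabla T_0\|^2}=\frac18\|T_0\|^2t_k .
\]
So in this example the tuned feedback improves on pure diffusion by a factor of order at
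least $(\mu/\log\mu)^{1/3}$.
\end{remark}

\section{Conclusions}

For a fixed Lipschitz temperature, an infinite horizon and small $\gamma\kappa^2$, the
feedback \eqref{feedback} costs at least $(\gamma/\kappa)^{1/3}$ for every constant $\tau$,
whereas the optimal cost is at most $\gamma^{1/2}$, both up to constants and logarithms.
The near-optimality observed in \cite{HLW} at moderate parameter values therefore cannot
persist in this limit on smooth domains. The chevron example shows that the feedback can
nevertheless gain a power over diffusion, and that the general inequality \eqref{main} is
sharp up to a logarithm.

Several questions remain open. The example uses the periodic channel and data of increasing
frequency, and we do not know whether a fixed temperature, or one in a bounded domain of
$\mathbb{R}^d$, attains the cube root. The lower bound does not cover discontinuous data.
Nor does it cover a time-dependent $\tau$ or the normalized law of \cite{LTD}, and these
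are natural modifications to try in order to go below it.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The construction below uses the folded baker's map as in Elgindi and Zlato\v{s} \cite{EZ},
who realize it by quarter turns of rectangles of the kind introduced in \cite{YZ}. The
passage from mixing to dissipation follows the approach of \cite{CZDE,FI}.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:open}.}
We first prove the following claim. Let $n\ge1$ be an integer with $4^{-n}\le\kappa$. For
every $T_0\in L^2(\Omega)$ with zero mean there is a control with values in $V$ and
$\|\nabla\bv\|_{L^\infty}\le1$ such that
\begin{equation}\label{step}
\|T(t)\|^2\le(1-cn^{-2})\|T_0\|^2\qquad\text{for some }t\le Cn^2 .
\end{equation}

\emph{Step 1: a flow in a cube.} For an even integer $q\ge2$ let
$H(x)=(x_1^q+x_2^q)^{1/q}$. The field $\nabla^\perp(H^2)$ is homogeneous of degree one and
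commutes with the quarter turn. All its nontrivial orbits thus have the same period, namely
the area of $\{H\le1\}$, and its flow over a quarter period is the quarter turn. Let $\chi$
be a smooth cutoff with $\chi=1$ on $[0,1-1/q]$, $\chi=0$ near $[1,\infty)$ and
$|\chi'|\le2q$. Then $\chi(H)\nabla^\perp(H^2)$ is divergence free, is supported in
$(-1,1)^2$, and has Lipschitz constant at most $Cq$. It performs the quarter turn of the
square outside a set of measure $C/q$. Affine conjugation gives analogous fields on the two
halves of the square.

The folded baker's map $B$ is obtained from opposite quarter turns of the two halves,
followed by a quarter turn of the square \cite[Section 3]{EZ}. With area normalized to one,
it satisfies $|B^{2n}(D)\cap D'|=|D|\,|D'|$ for all dyadic squares $D,D'$ of generation $n$
\cite[(2.2)]{EZ}. If $d=3$, we let $B$ act in each slice $x_3=\text{const}$ of the cube and
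multiply the fields by $\chi(|x_3|)$. If $d=2$, a slice means the whole square.

Fix $\epsilon\in(0,1)$, to be chosen in terms of $\Omega$. We concatenate the fields for
$2n$ iterations of $B$, take $q$ to be a large multiple of $n/\epsilon$, and slow down by a
factor $Cq$. All maps involved preserve measure, so the measures of the exceptional sets at
most add. The construction is invariant under dilation. For every cube $K$ we thus obtain a
field supported in $K$, with $\|\nabla\bv\|_{L^\infty}\le1$ and duration
$t_1\le Cn^2/\epsilon$ independent of $K$. Its flow map $X$ equals $\Pi=B^{2n}$ outside a
set $Z_K\subset K$ with $|Z_K|\le\epsilon|K|$.

Suppose that $\phi$ has zero mean on every slice of $K$. If $\phi$ and $\tilde f$ are
constant on the dyadic subcubes of generation $n$, then $\int_K\phi\,(\tilde f\circ\Pi)=0$.
Replacing general $\phi,\tilde f\in H^1(K)$ by their averages on these subcubes and using
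the Poincar\'e inequality, we get
\begin{equation}\label{corr}
\Big|\int_K\phi\,(\tilde f\circ\Pi)\Big|\le C2^{-n}\diam K\,
\big(\|\nabla\phi\|_{L^2(K)}\|\tilde f\|_{L^2(K)}+\|\phi\|_{L^2(K)}\|\nabla\tilde f\|_{L^2(K)}\big).
\end{equation}

\emph{Step 2: the choice of cubes.} In this step the channel is cut open to a rectangle.
Cover $\Omega$ by Whitney cubes $Q$ with $3Q\subset\Omega$ and $\diam Q$ comparable to
$\dist(3Q,\partial\Omega)$. Take a subordinate partition of unity with
$|\nabla\chi_Q|\le C/\diam Q$. The cover splits into a bounded number of families, in each
of which the cubes $3Q$ are disjoint.

Let $f\in H^1(\Omega)$ have zero mean, let $f_Q$ be its mean on $Q$, and put
$h=\sum\chi_Qf_Q$. On a bounded Lipschitz domain one has
$\|h-\langle h\rangle\|\le C\|\dist(\cdot,\partial\Omega)\nabla h\|$ by \cite{BS}. Since
$f-h=\sum\chi_Q(f-f_Q)$ and $\nabla h=\sum(f_Q-f)\nabla\chi_Q$, it follows that
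\[
\|f\|^2\le\|f-\langle h\rangle\|^2\le C\sum_Q\|f-f_Q\|_{L^2(Q)}^2 .
\]
Let $M_Q$ denote averaging over the slices of $Q$. If $d=3$, then $\|f-f_Q\|^2_{L^2(Q)}$ is
at most the sum of $\|f-M_Qf\|^2_{L^2(Q)}$ over two different slicing directions. After
relabeling the axes, we therefore find a finite family $\mathcal F$, with the cubes $3Q$
disjoint, such that
\[
\sum_{Q\in\mathcal F}\|f-M_Qf\|_{L^2(Q)}^2\ge c_1\|f\|^2,\qquad c_1=c_1(\Omega)>0 .
\]

For $Q\in\mathcal F$ consider the translates $K$ of $2Q$ with $Q\subset K\subset3Q$, and let
$\phi_K=f-M_Kf$ on $K$. Then
\[
\|f-M_Qf\|_{L^2(Q)}\le\|\phi_K\|_{L^2(K)}\le\|f\|_{L^2(K)},\qquad
\|\nabla\phi_K\|_{L^2(K)}\le\|\nabla f\|_{L^2(K)} .
\]
Moreover $\phi_K^2\le2f^2+5M_{3Q}(f^2)$, and this bound does not depend on the translate.
The translation vectors fill a cube of measure $|Q|$. Averaging over them, we find a $K$
with $\|\phi_K\|^2_{L^2(Z_K)}\le C\epsilon\|f\|^2_{L^2(3Q)}$. Choose one such $K$ for each
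$Q$, and set $\phi=\sum\phi_K1_K$ and $Z=\bigcup Z_K$. Then
\begin{equation}\label{phi}
c_1\|f\|^2\le\|\phi\|^2=(\phi,f)\le\|f\|^2,\qquad\|\phi\|_{L^2(Z)}\le C\sqrt\epsilon\,\|f\|.
\end{equation}

\emph{Step 3: dissipation.} By linearity assume $\|T_0\|=1$, and let
$\vartheta\in(0,1/2)$. Start with $\bv=0$. If $\kappa\|\nabla T\|^2>\vartheta$ throughout
$(0,1]$, then $\|T(1)\|^2\le1-\vartheta$ by \eqref{energy}. Otherwise pick $t'\in(0,1]$ such
that $f=T(t')$ satisfies $\kappa\|\nabla f\|^2\le\vartheta$. During $[t',t'+t_1]$ run the
fields of Step 1 simultaneously in the cubes $K$ chosen for $f$ in Step 2, and put
$\tilde f=T(t'+t_1)$. Extend $X$ and $\Pi$ by the identity outside these cubes.

Suppose that $\|\tilde f\|^2>1-\vartheta$. Then
$2\kappa\int_{t'}^{t'+t_1}\|\nabla T\|^2\,dt\le\vartheta$. Testing \eqref{state} with
$-\Delta T$ gives $\frac d{dt}\|\nabla T\|^2+2\kappa\|\Delta T\|^2\le2\|\nabla T\|^2$, and so
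\[
\kappa\|\nabla\tilde f\|^2+2\kappa^2\int_{t'}^{t'+t_1}\|\Delta T\|^2\,dt\le2\vartheta .
\]
Integrating \eqref{state} along the particle paths yields
$\|\tilde f\circ X-f\|\le\kappa\int_{t'}^{t'+t_1}\|\Delta T\|\,dt\le\sqrt{t_1\vartheta}$. By
\eqref{corr}, \eqref{phi} and $2^{-n}\le\sqrt\kappa$, we obtain
\begin{align*}
\frac{c_1}2\le(\phi,f)&=(\phi,f-\tilde f\circ X)+(\phi,\tilde f\circ X-\tilde f\circ\Pi)
+(\phi,\tilde f\circ\Pi)\\
&\le\sqrt{t_1\vartheta}+C\sqrt\epsilon+C\sqrt\vartheta .
\end{align*}
This is impossible if we first choose $\epsilon$ small and then $\vartheta=cn^{-2}$ with $c$
small. The claim \eqref{step} follows.

\emph{Step 4: the cost.} Let $b=\|T_0\|/\sqrt\gamma$, and let $n\ge1$ be the least integer
with $4^{-n}\le\kappa/b$. In the time variable $bt$ the diffusivity becomes $\kappa/b$.
Applying the claim $Cn^3$ times, we obtain a control with $\|\nabla\bv\|_{L^\infty}\le b$
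that reduces $\|T\|^2$ to at most $4^{-n}\|T_0\|^2$ within time $Cn^5/b$. Afterwards we take
$\bv=0$, and $\|T\|^2$ decays exponentially at a rate at least $c\kappa$. For every $t_f$
the cost is at most
\[
C\big(\|T_0\|^2+\gamma b^2\big)\frac{n^5}b+\frac C\kappa\,4^{-n}\|T_0\|^2
\le C\sqrt\gamma\,\|T_0\|\,n^5 .
\]
Since $n\le C\log(e+b/\kappa)$, the proposition is proved. \qed

\begin{thebibliography}{99}

\bibitem{AMW} D.~M. Anderson, G.~B. McFadden, A.~A. Wheeler, Diffuse-interface methods in
fluid mechanics, Annu. Rev. Fluid Mech. 30 (1998) 139--165.

\bibitem{BKM} J.~T. Beale, T. Kato, A. Majda, Remarks on the breakdown of smooth solutions
for the 3-D Euler equations, Comm. Math. Phys. 94 (1984) 61--66.

\bibitem{BS} H.~P. Boas, E.~J. Straube, Integral inequalities of Hardy and Poincar\'e type,
Proc. Amer. Math. Soc. 103 (1988) 172--176.

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik, A. Zlato\v{s}, Diffusion and mixing in
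fluid flow, Ann. of Math. 168 (2008) 643--674.

\bibitem{CZDE} M. Coti Zelati, M.~G. Delgadino, T.~M. Elgindi, On the relation between
enhanced dissipation timescales and mixing rates, Comm. Pure Appl. Math. 73 (2020)
1205--1244.

\bibitem{CC} A.~D.~D. Craik, W.~O. Criminale, Evolution of wavelike disturbances in shear
flows: a class of exact solutions of the Navier--Stokes equations, Proc. R. Soc. Lond. A
406 (1986) 13--26.

\bibitem{CDL} G. Crippa, C. De Lellis, Estimates and regularity results for the
DiPerna--Lions flow, J. Reine Angew. Math. 616 (2008) 15--46.

\bibitem{ELM} T.~M. Elgindi, K. Liss, J.~C. Mattingly, Optimal enhanced dissipation and
mixing for a time-periodic, Lipschitz velocity field on $\mathbb{T}^2$, arXiv:2304.05374.

\bibitem{EZ} T.~M. Elgindi, A. Zlato\v{s}, Universal mixers in all dimensions, Adv. Math.
356 (2019) 106807. Numbering as in arXiv:1809.09614.

\bibitem{FI} Y. Feng, G. Iyer, Dissipation enhancement by mixing, Nonlinearity 32 (2019)
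1810--1851.

\bibitem{Galdi} G.~P. Galdi, An Introduction to the Mathematical Theory of the
Navier--Stokes Equations: Steady-State Problems, 2nd ed., Springer, 2011.

\bibitem{GM} M. Giaquinta, G. Modica, Non linear systems of the type of the stationary
Navier--Stokes system, J. Reine Angew. Math. 330 (1982) 173--214.

\bibitem{GWSD} J. Guo, B. Wen, C. Seis, C.~R. Doering, Long-time behavior of optimal mixing
in an advection-diffusion shell model, arXiv:2608.14346.

\bibitem{HV} M. Hinze, S. Volkwein, Analysis of instantaneous control for the Burgers
equation, Nonlinear Anal. 50 (2002) 1--26.

\bibitem{HW} C.~O. Horgan, L.~T. Wheeler, Spatial decay estimates for the Navier--Stokes
equations with application to the problem of entry flow, SIAM J. Appl. Math. 35 (1978)
97--116.

\bibitem{HLW} W. Hu, J. Liu, Z. Wang, Bilinear control of convection-cooling: from
open-loop to closed-loop, arXiv:2107.06374.

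\bibitem{HRZ} W. Hu, C.~N. Rautenberg, X. Zheng, Feedback control for fluid mixing via
advection, J. Differential Equations 374 (2023) 126--153.

\bibitem{Kraichnan} R.~H. Kraichnan, Eddy viscosity in two and three dimensions, J. Atmos.
Sci. 33 (1976) 1521--1536.

\bibitem{LTD} Z. Lin, J.-L. Thiffeault, C.~R. Doering, Optimal stirring strategies for
passive scalar mixing, J. Fluid Mech. 675 (2011) 465--476.

\bibitem{MD} C.~J. Miles, C.~R. Doering, Diffusion-limited mixing by incompressible flows,
Nonlinearity 31 (2018), arXiv:1712.07187.

\bibitem{Seis13} C. Seis, Maximal mixing by incompressible fluid flows, Nonlinearity 26
(2013) 3279--3289.

\bibitem{Seis23} C. Seis, Bounds on the rate of enhanced dissipation, Comm. Math. Phys. 399
(2023) 2071--2081.

\bibitem{Winkler} M. Winkler, Aggregation vs.\ global diffusive behavior in the
higher-dimensional Keller--Segel model, J. Differential Equations 248 (2010) 2889--2905.

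\bibitem{YZ} Y. Yao, A. Zlato\v{s}, Mixing and un-mixing by incompressible flows, J. Eur.
Math. Soc. 19 (2017) 1911--1948.

\end{thebibliography}

\end{document}
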